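# How much can one selected sample bias many causal comparisons? Two-sided graphical bounds, examples, and lessons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Investigators often study many treatments and outcomes in a single selected sample. Graphical criteria, such as that of Rohde and Hazlett (2022), show which comparisons selection could bias, and may flag them all. We ask how much bias one selection mechanism can produce across all of the comparisons together. We consider finite-valued causal models on any directed acyclic graph, one common adjustment set, and the comparisons that would be unconfounded without selection. Let $\rho$ be the fraction selected, $\theta=\min\{1,(1-\rho)/\rho\}$, and $k=\lfloor\log_2(1/\min\{\rho,1-\rho\})\rfloor$. We show that the worst-case total squared bias lies between $\theta^2M_k$ and $C(1+\Gamma)\theta^2M_k$. Here $M_k$ is the largest number of comparisons threatened by selection on only $k+1$ independent sources of variation, $\Gamma$ is the largest number of treatments related to one outcome in the population, and $C$ is an absolute constant. The order of the worst case is therefore determined, at every selection rate, for all graphs with bounded $\Gamma$. A factorial experiment shows that the factor $\Gamma$ cannot be removed. In that experiment, the selected data and $\rho$ determine the population effects with bounded total squared error, while the unavoidable error for the selected-sample effects grows linearly in the number of treatments.

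## 1 Introduction

Selective sampling can bias a causal comparison even for the units that were sampled. Rohde and Hazlett (2022) display this threat with *internal selection graphs*, in which undirected "bridges" mark the associations that selection may create. Their internal selection adjustment criterion (ISAC) then indicates when covariate adjustment removes the threat. They note that a collider need not make its parents dependent, and they draw every bridge as a precaution.

How conservative is that precaution? Any one bridge can be strong. But a cohort or registry is selected once and then used for many comparisons, and all of its bridges must come from the same binary event. Can they all be strong together? How does the answer depend on the graph and on the fraction of the population retained?

We answer these questions with a lower bound and an upper bound. The lower bound comes from selecting units according to whether $k+1$ coins agree. The upper bound shows that, when each outcome is related to boundedly many treatments, no mechanism produces more than a constant multiple of the resulting total squared bias. The treatments may share causes with one another in any pattern, as may the outcomes, and selection may occupy any position in the graph. The main tool is an information inequality for the dependence between two arbitrary disjoint sets of background variables (Lemma A.3).

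We then show what changes when many treatments act on one outcome. This also marks a limit on another conclusion of Rohde and Hazlett, that internal validity is easier to attain than external validity.

## 2 Working example: A volunteer biobank

Suppose that a biobank records $n$ exposures and $n$ traits, and that no exposure affects any trait. Each pair of exposures has its own unmeasured common cause, and so does each pair of traits. Every exposure and trait may influence who volunteers.

The internal selection graph has a bridge from each exposure to each trait, so all $n^2$ comparisons fail ISAC. Each verdict is justified when considered alone. Retaining half of the population is enough to make any chosen exposure and trait agree perfectly.

Now let the unmeasured causes be fair coins. Selecting the people for whom two particular coins agree retains half of the population and links two exposures to two traits. Requiring six coins to agree retains one person in 32 and can bias 36 comparisons. In general, retaining a fraction $2^{-k}$ biases about $k^2$ comparisons.

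A subtler mechanism might spread weaker associations over far more pairs. Our results show that the squared biases would still sum to at most a constant times $k^2$, however large $n$ is.

## 3 Background

**Models.** Let $G$ be a directed acyclic graph whose nodes may be observed or latent. One node is the binary selection indicator $S$. In a *model on $G$*, each node $V$ is a function of its parents and its own background variable $U_V$. The background variables are mutually independent, and a function may ignore any of its arguments. Every variable takes finitely many values, with no cap on their number.

For a selection rate $\rho=p(S=1)\in(0,1)$, we write throughout

$$\epsilon=\min\{\rho,1-\rho\},\qquad \theta=\epsilon/\rho,\qquad k=\lfloor\log_2(1/\epsilon)\rfloor\ge1 .$$

**Comparisons and their bias.** Fix disjoint sets of treatments $\mathcal D$, outcomes $\mathcal Y$, and covariates $Z$, none containing $S$. For $D\in\mathcal D$ and $Y\in\mathcal Y$, let $Y_{d,z}$ be the potential outcome when $D$ is set to $d$, $Z$ to $z$, and $S$ to 1.

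For a selected unit with $Z=z$, this is the ordinary $Y_d$ whenever no causal path from $D$ to $Y$ passes through $Z$ or $S$. If $S$ is a mediator and no member of $Z$ is, it is the quantity $Y_{d,S=1}$ that defines Rohde and Hazlett's internal controlled direct effect.

We measure the bias of the comparison by

$$b(D,Y)=\sum_{d,z}p(d,z\mid S=1)\sum_y\big|p(Y=y\mid d,z,S=1)-p(Y_{d,z}=y\mid z,S=1)\big| .$$

This controls the error of covariate adjustment. Suppose that $D$ is binary, $Y\in[0,1]$, and both arms have probability at least $\gamma$ in every selected stratum. Then the adjustment formula misses $\mathbb E[Y_{1,Z}-Y_{0,Z}\mid S=1]$ by at most $b/(2\gamma)$.

## 4 Proposal

### 4.1 Sources and bridges

Conditioning on $Z$ ties some background variables together. We first collect them into groups that remain independent.

**Definition 1 (Sources).** For a node $V$, let $\mathrm{bg}(V)$ contain $U_V$ and every $U_{V'}$ for which some directed path from $V'$ to $V$ has no node of $Z\cup\{S\}$ before its last node.

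1. The *sources* are the classes of the finest partition of the background variables that splits no set $\mathrm{bg}(V)$ with $V\in Z$.
2. $\mathrm{src}(V)$ is the set of sources that meet $\mathrm{bg}(V)$.
3. $\mathrm{src}_D(Y)$ is defined like $\mathrm{src}(Y)$, using only paths that also avoid $D$.

When $Z$ is empty and $S$ has no children, $\mathrm{src}(V)$ simply lists the background variables of $V$ and its ancestors.

**Definition 2 (Admissible and related pairs).** A pair $(D,Y)\in\mathcal D\times\mathcal Y$ is *admissible* if $\mathrm{src}(D)\cap\mathrm{src}_D(Y)=\emptyset$. It is *related* if $\mathrm{src}(D)\cap\mathrm{src}(Y)\ne\emptyset$. Let $\Gamma$ be the largest number of treatments related to any one outcome.

Selection is the only threat to an admissible comparison. Every unrelated pair is admissible, as is a pair with a real but unconfounded effect. Note that $\Gamma$ places no restriction on dependence among the treatments or among the outcomes.

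**Definition 3 (Bridging number).** A set $T$ of sources *bridges* an admissible pair if it meets both $\mathrm{src}(D)$ and $\mathrm{src}_D(Y)$. Let $M_k$ be the largest number of admissible pairs bridged by a set $T\subseteq\mathrm{src}(S)$ with $|T|\le k+1$.

### 4.2 Bounds on total bias

Our target is the worst case over all models on $G$ with selection rate $\rho$:

$$W(\rho)=\sup\sum_{(D,Y)\text{ admissible}}b(D,Y)^2 .$$

**Total Bias Results.** There is an absolute constant $C$ such that the following hold for every $G$, $\mathcal D$, $\mathcal Y$, $Z$, and $\rho$ as in Section 3.

- (lower bound) $W(\rho)\ge\theta^2M_k$.
- (upper bound) $W(\rho)\le C(1+\Gamma)\,\theta^2M_k$.
- (no loss from $\Gamma$) If some set of at most $k$ sources of $S$ meets $\mathrm{src}(D)$ for at least $2\Gamma$ treatments, then $W(\rho)\le C\theta^2M_k$.

These are proved in Theorem A.1. The proof gives $C=307{,}200$. We have not optimized this constant, and the upper bound is best read as a statement about order of magnitude.

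To compare these results with ISAC, let $M_\infty$ count the admissible pairs bridged by all of $\mathrm{src}(S)$. Each such pair is biased in some model (Lemma A.8), so no criterion that reads only the graph can certify it as unbiased. Knowing the selection rate lets us replace $M_\infty$ by $M_k$ when assessing total bias. For bounded $\Gamma$, the lower bound shows that only a constant factor remains to be gained.

### 4.3 Connections to generalizability

Rohde and Hazlett show that their criterion for generalizing by adjustment includes the requirements of ISAC. One might expect a quantitative counterpart, in which effects in the selected sample can be approximated at least as well as effects in the population. There is no such counterpart.

Consider independent fair treatments $D_1,\dots,D_n\in\{0,1\}$ and a latent root $U$. A binary outcome $Y$ and the indicator $S$ are children of all these nodes, and $Z$ is empty. Here $\Gamma=n$ and $M_k\le k+1$. Let $\tau_i=Y_{D_i=1}-Y_{D_i=0}$, and write $\mathrm{PATE}_i=\mathbb E[\tau_i]$ and $\mathrm{SPATE}_i=\mathbb E[\tau_i\mid S=1]$.

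**Factorial Results.** In this design, for every $n$ and $\rho$:

- (total bias) $W(\rho)\ge n\theta^2/4$. Thus, at each fixed $\rho$, the ratio $W(\rho)/(\theta^2M_k)$ can grow linearly in $\Gamma$.
- (selected-sample effects) Any rule that computes numbers $\hat\tau_i$ from the distribution of $(D_1,\dots,D_n,Y,S)$ has $\sum_i(\hat\tau_i-\mathrm{SPATE}_i)^2\ge n\theta^2/4$ in some model with selection rate $\rho$.
- (population effects) The numbers $\hat\tau_i=\rho\,\mathbb E[(2D_i-1)(2Y-1)\mid S=1]$ satisfy $\sum_i(\hat\tau_i-\mathrm{PATE}_i)^2\le1-\rho$ in every such model.

See Theorem A.2. Rohde and Hazlett's statement concerns exact identification by adjustment and is unaffected.

## 5 Discussion

### 5.1 Connections to existing work

Graphical work on effects in selected samples includes Rohde and Hazlett (2022), Abouei et al. (2024), Mathur and Shpitser (2025), and Chen and Mooij (2026). It asks whether a given effect is identified. Work on the size of selection bias includes Horowitz and Manski (2000), Smith and VanderWeele (2019), and Nguyen et al. (2019). It treats one comparison at a time. In our setting, adding up separate worst cases cannot give less than $\theta^2M_\infty$, which is $\theta^2n^2$ in the working example.

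The closest mathematical result we know is the level-2 inequality of Boolean analysis (Kahn et al., 1988; O'Donnell, 2014, Chapter 9). If independent fair signs are conditioned on an event of small probability $\rho$, the squared means of their pairwise products sum to $O(\log^2(1/\rho))$. The squared logarithm for independent bits is therefore classical. Our contribution concerns general graphs, in which the variables being compared have overlapping causes and the order of the answer depends on the pattern of overlap.

Impagliazzo et al. (2014) and Hambardzumyan and Li (2020) give information-theoretic proofs of the level-1 inequality, which bounds changes in individual marginals. Shearer's inequality extends such bounds to overlapping sets (Chung et al., 1986; Gavinsky et al., 2015), and Lemma A.2 is of this standard kind. Applied to each exposure in the working example, it gives a total of order $nk$. Lemma A.3 removes the dependence on $n$.

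Several other ingredients are borrowed. Sources adapt the component factorization of Tian and Pearl (2002). Exchanging conditional distributions in a sequential factorization resembles the cut-and-paste arguments of Bar-Yossef et al. (2004). Lemma A.4 is the usual randomized rounding for maximum coverage.

### 5.2 Library of examples

In each row below, $Z$ is empty and $S$ is a child of every treatment and outcome. The first four rows have $n$ treatments, $n$ outcomes, and no causal effects of treatments on outcomes. We take $k\le n$, and $t+k\le n$ in the third row.

| Population structure | $\Gamma$ | $M_\infty$ | Order of $W(\rho)/\theta^2$ |
|---|---|---|---|
| No shared causes | 0 | $n^2$ | $k^2$ |
| The working example | 0 | $n^2$ | $k^2$ |
| One cause shared by $t$ treatments, another by $t$ outcomes | 0 | $n^2$ | $(t+k)^2$ |
| One cause shared by all treatments, another by all outcomes | 0 | $n^2$ | $n^2$ |
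| One randomized treatment affecting $n$ otherwise unrelated outcomes | 1 | $n$ | $k$ |

ISAC gives the same verdict in the first four rows, although the attainable bias differs greatly. The third row shows why the pattern of overlap matters. A bound using only $k$ and the largest number $t$ of variables that share a source must also cover graphs with many such clusters, and so must be of order at least $t^2k^2$.

### 5.3 Lessons

- When $\Gamma$ is bounded, at most $O(M_k/h^2)$ admissible comparisons have $b\ge h\theta$. Unless selection is extreme, widespread large bias requires a few sources that reach many variables.
- Selection and omitted variables differ in their collective effect. In the first row of the table, selection at $\rho=1/2$ produces bounded total squared bias. One omitted coin, copied into every variable, would give $b=1$ for all $n^2$ pairs.
- The common adjustment set matters. Take independent fair signs and select on their overall product. Adjusting each comparison for all the other variables then makes every pair perfectly associated.

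The lower bound uses many-valued variables to carry coins through the graph, so the worst case over binary variables alone may be smaller. The exact order of $W(\rho)$ for arbitrary graphs with large $\Gamma$ also remains open.

## A Technical Appendix

We first prove inequalities for distributions on product spaces. We then apply them to the sources of a causal graph and give the two constructions. The theorems follow from these lemmas.

### A.1 Definitions

Logarithms are natural, $\|\cdot\|$ is the $\ell_1$ norm, and $[x]=\min\{1,x\}$. For weights $v_u$, we write $v(A)=\sum_{u\in A}v_u$. We use Pinsker's inequality in the form $\|\mu-\nu\|^2\le2\,\mathrm{KL}(\mu\|\nu)$.

Let $P=\prod_u p_u$ be a positive product distribution for finite-valued coordinates $X_1,X_2,\dots,X_N$. Let $Q$ be any distribution on the same space, with marginals $Q_A$. In this section and in Section A.2.1, $\mathbb E$ is expectation under $Q$.

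**Definition A.1 (Dependence).** For disjoint sets of coordinates, $\delta_Q(A,B)=\|Q_{A\cup B}-Q_A\otimes Q_B\|$.

**Definition A.2 (Information weights).** Let $q_u=Q(x_u\mid x_{<u})$ and, for $u\notin B$, let $q_u^B=Q(x_u\mid x_{<u},x_B)$. Define

$$a_u=\mathbb E\log(q_u/p_u),\qquad w_u^B=\mathbb E\log(q_u^B/q_u),$$

with $w^B_u=0$ for $u\in B$.

These weights are averages of relative entropies, so they are nonnegative. Also $\sum_ua_u=\mathrm{KL}(Q\|P)$. The weights and $\delta_Q$ are continuous in $Q$, so we may assume $Q>0$ when proving Lemmas A.2 and A.3.

A set subscript on a lowercase factor denotes a product, as in $q_A=\prod_{u\in A}q_u$. We will repeatedly use

$$Q=Q_B\prod_{u\notin B}q_u^B, \tag{1}$$

which draws $x_B$ first and the other coordinates in order. Replacing any factors $q_u^B$ by other conditional distributions for $x_u$ given $(x_B,x_{<u})$ again gives a probability distribution. Moreover, a product of such conditional distributions over a set $K$ sums to one over $x_K$ when the remaining coordinates are held fixed. To see this, sum from the last index to the first.

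### A.2 Lemmas

#### A.2.1 Dependence after reweighting

**Lemma A.1.** *If $\psi>0$, $\mathbb E\psi=1$, and $\mathbb E(-\log\psi)\le s$, then $\mathbb E|\psi-1|\le\sqrt{2s}$ and $\mathbb E(\sqrt\psi-1)^2\le s$.*

*Proof.* The first claim is Pinsker's inequality. For the second, $\mathbb E(\sqrt\psi-1)^2=2\,\mathbb E(1-\sqrt\psi)\le\mathbb E(-\log\psi)$. □

**Lemma A.2.** *For disjoint $A$ and $B$,*

$$\sum_uw_u^B+\mathrm{KL}(Q_B\|P_B)=a(B),\qquad \delta_Q(A,B)^2\le2\big(a(B)+w^A(B)\big).$$

*Proof.* Comparing (1) with $Q=\prod_uq_u$ gives

$$\prod_{u\notin B}\frac{q_u^B}{q_u}=\frac{q_B}{Q_B}. \tag{2}$$

Taking expected logarithms proves the identity.

Let $K$ be the complement of $A\cup B$ and put $\zeta=Q_B/q_B^A$. By (1) with $A$ in place of $B$, we have $Q\zeta=Q_AQ_B\,q_K^A$. This is a probability distribution whose marginal on $A\cup B$ is $Q_A\otimes Q_B$. Hence $\delta_Q(A,B)\le\mathbb E|1-\zeta|$. Finally,

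$$\mathbb E(-\log\zeta)=w^A(B)+\mathbb E\log(q_B/Q_B)\le w^A(B)+a(B),$$

and Lemma A.1 applies. □

The next lemma replaces $a(B)$ by the product $a(A)a(B)$. This is what allows us to sum over both treatments and outcomes without paying for their number.

**Lemma A.3.** *For disjoint $A$ and $B$,*

$$\delta_Q(A,B)\le3\sqrt{w^B(A)}+3\sqrt{w^A(B)}+26\sqrt{a(A)\,a(B)} .$$

*Proof.* Write $\alpha=a(A)$ and $\beta=a(B)$. By symmetry, assume $\beta\le\alpha$, so that $\beta\le\sqrt{\alpha\beta}$. Keep $K$ and $\zeta$ from the previous proof.

**[1. Likelihood ratios.]** Define

$$\omega=\frac{q_A}{q_A^B},\qquad \omega'=\frac{q_B}{q_B^A},\qquad \eta=\frac{q_K}{q_K^B},\qquad \xi=\frac{p_A}{q_A^B}.$$

Multiplying $Q$ by any of these replaces factors in (1), or in its analogue for $A$. Each therefore has mean one. By (2), $\zeta=\omega\omega'\eta$.

The expected negative logarithms of $\omega$ and $\omega'$ are $w^B(A)$ and $w^A(B)$. Lemma A.2 gives

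$$\mathbb E(-\log\eta)=w^B(K)\le\beta,\qquad \mathbb E(-\log\xi)=\alpha+w^B(A)\le2\alpha .$$

**[2. Stopping.]** Let $\xi_t=\prod_{u\in A,\,u\le t}p_u/q_u^B$. Under $Q$, this is a martingale with respect to $(X_B,X_{\le t})$. Let $I_u$ be the indicator that $\xi_t\le4$ for all $t<u$, and let $F=\{\max_t\xi_t>4\}$. Define

$$\tilde\xi=\prod_{u\in A}(p_u/q_u^B)^{I_u},\qquad \tilde\eta=\prod_{u\in K}(q_u/q_u^B)^{I_u}.$$

The indicator $I_u$ depends only on $(x_B,x_{<u})$. So $\tilde\xi$, $\tilde\eta$, and $\xi\tilde\eta$ also replace factors in (1) and have mean one. Stopping only discards nonnegative conditional relative entropies, which gives

$$\mathbb E(-\log\tilde\xi)\le2\alpha,\qquad \mathbb E(-\log\tilde\eta)\le\beta .$$

On $F$ we have $\tilde\xi>4$ and hence $(\tilde\xi^{1/2}-1)^2>1$. Lemma A.1 yields $Q(F)\le2\alpha$. Off $F$ we have $\tilde\eta=\eta$.

For $u\in K$ we have $\xi_u=\xi_{u-1}$. The martingale property therefore gives

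$$\mathbb E(-\xi\log\tilde\eta)=\sum_{u\in K}\mathbb E\big(\xi_{u-1}I_u\,\mathrm{KL}(q_u^B\|q_u)\big)\le4\beta .$$

Put $g=\sqrt{\tilde\eta}-1$. Applying Lemma A.1 under both $Q$ and $Q\xi$ shows that

$$\mathbb E\big((1+\xi)g^2\big)\le5\beta. \tag{3}$$

**[3. Cancellation.]** Summing over $x_K$ shows that $Q\xi$ and $Q\xi\tilde\eta$ have the same marginal on $A\cup B$, namely $P_A\otimes Q_B$. We can thus subtract their difference from $Q-Q\zeta$ without changing its marginal. It follows that

$$\begin{aligned}\delta_Q(A,B)&\le\mathbb E\,\big|1-\zeta-\xi(1-\tilde\eta)\big|\\&\le\mathbb E\big|(1-\xi)(1-\tilde\eta)\big|+\mathbb E|\tilde\eta-\eta|+\mathbb E|\eta-\zeta| .\end{aligned}$$

**[4. The three terms.]** For the first term, use $|1-\tilde\eta|\le2|g|+g^2$ and $|1-\xi|=|1-\sqrt\xi|\,(1+\sqrt\xi)$. Cauchy–Schwarz, Lemma A.1, and (3) bound it by

$$2\sqrt{\mathbb E(1-\sqrt\xi)^2\cdot2\,\mathbb E\big((1+\xi)g^2\big)}+5\beta\le2\sqrt{20\alpha\beta}+5\beta\le14\sqrt{\alpha\beta}.$$

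For the second term, let $\psi$ be $\eta$ or $\tilde\eta$. Since $|\psi-1|\le2|\sqrt\psi-1|+(\sqrt\psi-1)^2$, we have $\mathbb E(|\psi-1|1_F)\le2\sqrt{\beta\,Q(F)}+\beta$. The two ratios agree off $F$, so

$$\mathbb E|\tilde\eta-\eta|\le4\sqrt{2\alpha\beta}+2\beta\le8\sqrt{\alpha\beta}.$$

For the third term, $\eta$ and $\zeta$ have equal means, so $\mathbb E|\eta-\zeta|=2\,\mathbb E\big(\eta(1-\omega\omega')_+\big)$. Now

$$\eta\le2+2(\sqrt\eta-1)^2,\qquad (1-\omega\omega')_+\le\min\{1,\ (1-\omega)_++(1-\omega')_+\}.$$

Since $\omega$ and $\omega'$ have mean one, the third term is at most

$$2\,\mathbb E|1-\omega|+2\,\mathbb E|1-\omega'|+4\beta\le3\sqrt{w^B(A)}+3\sqrt{w^A(B)}+4\sqrt{\alpha\beta}.$$

Adding the three bounds completes the proof. □

**Lemma A.4.** *Let nonnegative weights $v$ be supported on a set $\Omega$ and have total $t\le\lambda k$, where $\lambda\ge1$. Suppose that every subset of $\Omega$ of size at most $k$ meets at most $N'$ of the sets $E_1,\dots,E_r$. Then $\sum_i[v(E_i)]\le2\lambda[t]N'$.*

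*Proof.* If $t\le1$, then $\sum_iv(E_i)\le tN'$. Otherwise, draw $k$ elements independently with probabilities $v/t$. They meet $E_i$ with probability

$$1-(1-v(E_i)/t)^k\ge1-e^{-v(E_i)/\lambda}\ge[v(E_i)]/(2\lambda).$$

These probabilities sum to at most $N'$. □

#### A.2.2 From the graph to its sources

Fix a model on $G$, and let $Z^*$ be the value of $Z$ under the intervention $S=1$. For each $z$ with $\pi_z=p(Z^*=z)>0$, let $P_z$ be the law of the sources given $Z^*=z$. Put $\rho_z=P_z(S=1)$ and, when $\rho_z>0$, $Q_z=P_z(\cdot\mid S=1)$. We abbreviate

$$A_D=\mathrm{src}(D),\qquad B_Y=\mathrm{src}(Y),\qquad B_{DY}=\mathrm{src}_D(Y).$$

**Lemma A.5.** *Under $P_z$, the sources are independent and $S$ is a function of $\mathrm{src}(S)$. For each admissible pair,*

$$b(D,Y)\le\frac1\rho\sum_z\pi_z\rho_z\,\delta_{Q_z}(A_D,B_{DY}).$$

*Proof.* Compute $V^z$ recursively from the equation for $V$, replacing parents in $Z$ by their values in $z$ and the parent $S$, if present, by 1. Then $V^z$ depends only on $\mathrm{bg}(V)$.

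By induction in topological order, $Z^*=z$ exactly when $V^z=z_V$ for all $V\in Z$. Each of these conditions involves a single source, so conditioning on them preserves independence.

On this event, $V^z$ is the value of $V\ne S$ under the intervention $S=1$. That intervention does not affect the parents of $S$, so $S=S^z$. For selected units it changes nothing at all. Thus $Q_z$ is the law given $Z=z,S=1$, and $p(z\mid S=1)=\pi_z\rho_z/\rho$.

Under $Q_z$, the treatment is a function of $A_D$ and each $Y_{d,z}$ is a function of $B_{DY}$. By consistency, $b(D,Y)$ is the average over selected strata of

$$\sum_{d,y}\big|Q_z(D=d,Y_{d,z}=y)-Q_z(D=d)\,Q_z(Y_{d,z}=y)\big| .$$

The joint events here are disjoint rectangles in the coordinates $(A_D,B_{DY})$, so the sum is at most $\delta_{Q_z}(A_D,B_{DY})$. □

Let $N_{\mathcal D}$ be the largest number of treatments whose sets $A_D$ are met by at most $k$ sources of $S$. Define $N_{\mathcal Y}$ in the same way from the sets $B_Y$. Call $D$ *exposed* if $A_D$ meets $\mathrm{src}(S)$, and let $n_0$ count the exposed treatments.

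**Lemma A.6.** *In every model with selection rate $\rho$, the sum over admissible pairs satisfies both*

$$\sum b(D,Y)^2\le25600\,\theta^2(N_{\mathcal D}+\Gamma)N_{\mathcal Y}\qquad\text{and}\qquad\sum b(D,Y)^2\le800\,\theta^2n_0M_k .$$

*Proof.* **[1. Passing to the smaller group.]** Let $m_z=\min\{\rho_z,1-\rho_z\}$ and $m=\sum_z\pi_zm_z\le\epsilon$. Strata with $m_z=0$ contribute nothing in Lemma A.5. We omit them and assume $m>0$.

Let $Q'_z$ be $P_z$ conditioned on $S=1$ if $\rho_z\le1/2$, and on $S=0$ otherwise. In the second case, $P_z=\rho_zQ_z+m_zQ_z'$. For disjoint $A$ and $B$, write $\Delta(Q)=Q_{A\cup B}-Q_A\otimes Q_B$. Expanding the mixture gives

$$0=\Delta(P_z)=\rho_z\Delta(Q_z)+m_z\Delta(Q'_z)+\frac{m_z}{\rho_z}(Q'_{z,A}-P_{z,A})\otimes(Q'_{z,B}-P_{z,B}).$$

In either case, therefore,

$$\rho_z\,\delta_{Q_z}(A,B)\le m_z\Big(\delta_{Q'_z}(A,B)+2\,\|Q'_{z,A}-P_{z,A}\|\,\|Q'_{z,B}-P_{z,B}\|\Big).$$

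Let $e(A,B)$ be the average of the expression in parentheses, with weights $\pi_zm_z/m$. Put $\lambda=2\epsilon/m\ge2$. Lemma A.5 gives

$$b(D,Y)\le\frac m\rho\,e(A_D,B_{DY})=\frac{2\theta}\lambda\,e(A_D,B_{DY}). \tag{4}$$

**[2. Averaging the weights.]** Order the sources, and form the information weights of $Q'_z$ relative to $P_z$ on the support of $P_z$. From now on, $a_u$, $w_u^B$, and $\delta$ denote averages over $z$ with weights $\pi_zm_z/m$.

A source outside $\mathrm{src}(S)$ keeps its law under $Q'_z$ and remains independent of the other sources. Its weights are therefore zero. For the same reason, $e(A_D,B_{DY})=0$ unless $D$ is exposed.

We have $\log(1/\epsilon)\le(k+1)\log2\le2k$. Jensen's inequality then gives

$$\sum_ua_u=\sum_z\frac{\pi_zm_z}m\log\frac1{m_z}\le\log\frac1m\le2k+\Big(\frac\epsilon m-1\Big)\le\lambda k. \tag{5}$$

The bound $\sum_uw_u^B\le a(B)$ survives averaging. So do the bounds on $\delta$ in Lemmas A.2 and A.3, by concavity of the square root and the geometric mean.

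**[3. Truncation.]** Since $\delta\le2$, Lemma A.2 gives

$$\delta(A,B)\le2\sqrt{[a(B)+w^A(B)]}. \tag{6}$$

By Lemma A.2 and Pinsker's inequality, the average of $\|Q'_{z,A}-P_{z,A}\|^2$ is at most $4[a(A)]$. Cauchy–Schwarz then yields $e\le\delta+8\sqrt{[a(A)][a(B)]}$. Consequently,

$$e(A,B)^2\le100\,[a(B)+w^A(B)]\le100\,[a(A\cup B)], \tag{7}$$

$$e(A,B)\le3\sqrt{[w^B(A)]}+3\sqrt{[w^A(B)]}+34\sqrt{[a(A)][a(B)]}. \tag{8}$$

To check (8), suppose first that $a(A)$ and $a(B)$ are at most one. No truncation then occurs, and Lemma A.3 applies. If $a(A)>1$, use (6) instead. The remaining case is symmetric.

**[4. Unrelated pairs.]** For these pairs $B_{DY}=B_Y$. Apply Lemma A.4 with $\Omega=\mathrm{src}(S)$, first to $w^{B_Y}$ and then to $a$. By (5),

$$\sum_{D,Y}[w^{B_Y}(A_D)]\le2\lambda N_{\mathcal D}\sum_Y[a(B_Y)]\le4\lambda^2N_{\mathcal D}N_{\mathcal Y}.$$

The same bound holds for $\sum_{D,Y}[w^{A_D}(B_Y)]$ and for $\sum_{D,Y}[a(A_D)][a(B_Y)]$. By (8) and the triangle inequality in $\ell_2$, unrelated pairs contribute at most $40^2\cdot4\lambda^2N_{\mathcal D}N_{\mathcal Y}$ to $\sum e^2$.

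**[5. Related admissible pairs.]** Here $B_{DY}\ne B_Y$. So some directed path from $D$ to $Y$ avoids $Z\cup\{S\}$, and $A_D\cup B_{DY}\subseteq B_Y$. By (7) and Lemma A.4, these pairs contribute at most

$$100\,\Gamma\sum_Y[a(B_Y)]\le200\lambda\,\Gamma N_{\mathcal Y}.$$

Together with step 4 and (4), this proves the first inequality.

**[6. One treatment at a time.]** Fix an exposed $D$. The weights $a_u+w_u^{A_D}$, for $u\notin A_D$, have total at most $\sum_ua_u\le\lambda k$.

Any $k$ sources of $S$ meet $B_{DY}$ for at most $M_k$ admissible pairs $(D,Y)$, because adding one source from $A_D\cap\mathrm{src}(S)$ would bridge them all. Hence (7) and Lemma A.4 give $\sum_Ye(A_D,B_{DY})^2\le200\lambda M_k$. Summing over exposed treatments and using (4) proves the second inequality. □

**Lemma A.7.** *If $N_{\mathcal D}\ge2\Gamma$, then $N_{\mathcal D}N_{\mathcal Y}\le8M_k$. If $n_0\ge2\Gamma>0$, then $N_{\mathcal Y}\le2M_k$.*

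*Proof.* Let $T$ be the union of sets attaining $N_{\mathcal D}$ and $N_{\mathcal Y}$, so $|T|\le2k$. It bridges at least $(N_{\mathcal D}-\Gamma)N_{\mathcal Y}\ge N_{\mathcal D}N_{\mathcal Y}/2$ unrelated pairs, each through two distinct sources. If $|T|\le k+1$, we are done. Otherwise, a uniformly random subset of size $k+1$ retains two given sources with probability at least

$$\frac{(k+1)k}{2k(2k-1)}\ge\frac14 .$$

This proves the first claim.

For the second, take a set attaining $N_{\mathcal Y}$. Each outcome it reaches is unrelated to at least half of the exposed treatments. Some exposed $D$ is therefore unrelated to at least half of these outcomes. Add one source from $A_D\cap\mathrm{src}(S)$. □

#### A.2.3 Constructions

**Lemma A.8.** *Let $T\subseteq\mathrm{src}(S)$ with $|T|\le k+1$. Some model with selection rate $\rho$ has $b(D,Y)\ge\theta$ for every admissible pair bridged by $T$.*

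*Proof.* The source $\{U_S\}$ belongs to no treatment or outcome, so remove it from $T$ if present. We may assume that $t=|T|\ge2$, since otherwise no pair is bridged.

Let each $U_V$ with $V\ne S$ be a fair sign. Each node $V\notin Z\cup\{S\}$ records a tuple consisting of its own sign and the values of its parents outside $Z\cup\{S\}$. It thus displays every sign in $\mathrm{bg}(V)$. Each $V\in Z$ records all pairwise products of the signs in $\mathrm{bg}(V)$.

A source is connected through overlapping sets $\mathrm{bg}(V)$ with $V\in Z$. Given $Z$, any one of its signs therefore determines the others. Flipping all the signs in one source leaves $Z$ unchanged.

From each source in $T$, choose a sign lying in $\mathrm{bg}(S)$. By the flipping symmetry, these signs $c_1,\dots,c_t$ are independent and fair given $Z$. Let $H$ be the event that they agree. Then $p(H)=2^{1-t}\ge\epsilon$. Using $U_S$ to randomize, define selection as follows.

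- If $\rho\le1/2$, select units in $H$ with probability $\epsilon/p(H)$, and select no others.
- If $\rho>1/2$, drop units in $H$ with probability $\epsilon/p(H)$, and drop no others.

In both cases $p(S=1)=\rho$. Given $Z=z$ and $S=1$, every $c_i$ has mean zero. For $i\ne j$, the product $c_ic_j$ has mean $\theta$ in the first case and $-\theta$ in the second.

Consider a bridged pair. It has distinct indices $i$ and $j$ whose sources lie in $A_D$ and $B_{DY}$, respectively. On the stratum $Z=z$, there are sign-valued functions with

$$f_z(D)=c_i,\qquad h_z(Y)=h_z(Y_{d,z})=c_j\quad\text{for all }d .$$

For $h_z$, read the entry of the tuple that arrives along a path avoiding $D$, and use $z$ to convert it to $c_j$. Multiplying the differences in the definition of $b$ by $f_z(d)h_z(y)$ and summing gives $b(D,Y)\ge|\mathbb E[c_ic_j\mid S=1]|=\theta$. □

**Lemma A.9.** *In the design of Section 4.3, fix $s\in\{-1,1\}^n$. There is a model in which $D_1,\dots,D_n,Y,S$ are mutually independent, $Y$ is fair, $p(S=1)=\rho$, and $\mathrm{SPATE}_i=s_i\theta/2$ for every $i$.*

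*Proof.* Let $U$ be uniform modulo 4, and put $J=U+\sum_is_iD_i \pmod 4$. Define the outcome and selection by the following table.

| $J$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $Y=y(J)$ | 0 | 0 | 1 | 1 |
| $p(S=1\mid U,D_1,\dots,D_n)$ | $\rho-\epsilon$ | $\rho+\epsilon$ | $\rho+\epsilon$ | $\rho-\epsilon$ |

The variable $J$ is uniform and independent of the treatments. The selection rate is $\rho$ at each value of $Y$. This gives the stated joint distribution.

If $D_i=0$, then $\tau_i=y(J+s_i)-y(J)$. If $D_i=1$, then $\tau_i=y(J)-y(J-s_i)$. Thus

$$\mathbb E[\tau_i\mid J,S=1]=\tfrac12\big(y(J+s_i)-y(J-s_i)\big).$$

This equals $s_i/2$ for $J\in\{1,2\}$ and $-s_i/2$ otherwise. Averaging over selected units gives $s_i\epsilon/(2\rho)$. □

### A.3 Theorems

**Theorem A.1.** *For every $G$, $\mathcal D$, $\mathcal Y$, $Z$, and $\rho$ as in Section 3,*

$$\theta^2M_k\le W(\rho)\le307200\,(1+\Gamma)\,\theta^2M_k .$$

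*If $N_{\mathcal D}\ge2\Gamma$, the factor $1+\Gamma$ may be omitted.*

*Proof.* Lemma A.8 gives the lower bound. The upper bound has three cases.

- If $N_{\mathcal D}\ge2\Gamma$, Lemma A.7 gives $(N_{\mathcal D}+\Gamma)N_{\mathcal Y}\le12M_k$.
- If $N_{\mathcal D}<2\Gamma\le n_0$, it gives $(N_{\mathcal D}+\Gamma)N_{\mathcal Y}\le6\Gamma M_k$.
- Otherwise, $n_0<2\Gamma$.

Use the first inequality of Lemma A.6 in the first two cases and the second inequality in the last. □

**Theorem A.2.** *For the factorial design of Section 4.3, the three Factorial Results hold for every $n\ge1$ and $\rho\in(0,1)$.*

*Proof.* In each model of Lemma A.9,

$$b(D_i,Y)=\sum_{d=0}^1\big|p(Y_{D_i=d}=1\mid S=1)-\tfrac12\big|\ge|\mathrm{SPATE}_i|=\theta/2 .$$

Hence $W(\rho)\ge n\theta^2/4$.

These models all have the same distribution of $(D_1,\dots,D_n,Y,S)$, so a rule returns the same $\hat\tau$ in each. Choose $s$ with $s_i\hat\tau_i\le0$ for all $i$. Every coordinate then has error at least $\theta/2$.

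Finally, randomization gives $\mathrm{PATE}_i=\mathbb E[(2D_i-1)(2Y-1)]$ in every model of the design. For the stated $\hat\tau_i$,

$$\mathrm{PATE}_i-\hat\tau_i=\mathbb E[(2D_i-1)(2Y-1)(1-S)] .$$

The variables $2D_i-1$ are orthonormal. By Bessel's inequality, the squared errors sum to at most $\mathbb E[(2Y-1)^2(1-S)^2]=1-\rho$. □
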